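\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\pk}[1]{\mathbf{P}\{#1\}}
\newcommand{\E}[1]{\mathbf{E}\{#1\}}
\newcommand{\todis}{\stackrel{d}{\to}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\LZ}{\mathcal{L}}
\newcommand{\QED}{\hfill$\Box$\medskip}

\begin{document}
\title{The limit laws of monotone largest claims reinsurance treaties\\ and their domains of attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
Consider iid claim vectors in $d$ lines of business and an independent claim number $N(t)$ such that $N(t)/t$ converges in distribution to some $Z>0$. In each line the reinsurer pays $g_j(x)$ on the $j$th largest claim $x$, $j\le p$, where $p$ is fixed and the $g_j$ are arbitrary non-decreasing functions. We suppose that the Laplace transform of $Z$ is regularly varying with negative index or rapidly varying at infinity, as it is for constant or gamma distributed $Z$. With no assumption on the claim size distribution, we obtain necessary and sufficient conditions for the $d$ affinely normalised treaties to have a joint limit law with non-degenerate margins. Nonlinear functions $g_j$ produce no limit laws beyond those of linear treaties. Linear treaties with non-negative weights have a joint limit law exactly when the claims belong to a multivariate max-domain of attraction. For constant $Z$, an inversion formula recovers the extremal dependence of the claims from the limit law of the treaties.

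\medskip
\noindent{\bf Key Words:} Largest claims reinsurance, nonlinear treaties, ECOMOR, extremal types theorem, multivariate max-domain of attraction, random sample size.

\noindent{\it MSC index}: 60G70 (Primary), 60F05, 62P05 (Secondary)

\section{Introduction}
Let $X_1,X_2,\ldots$ be iid claim sizes with distribution function $F$, and let $N(t)$ be the number of claims up to time $t$. Write $X_{1:n}\le\cdots\le X_{n:n}$ for the order statistics. A generalised largest claims treaty pays
\begin{equation}\label{eq:S}
S(t)=\sum_{j=1}^p g_j(X_{N(t)-j+1:N(t)}),
\end{equation}
with an arbitrary value if $N(t)<p$. The choice $g_j(x)=x$ is the largest claims cover of Ammeter (1964). Nonlinear $g_j$ allow for retentions, limits and shares that depend on the rank and on the size of the claim. Throughout, $N(t)$ is independent of the claims and
\begin{equation}\label{eq:N}
N(t)/t\todis Z,\quad t\to\infty,\qquad \pk{0<Z<\infty}=1.
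\end{equation}

Hashorva (2007) proposes to price two such treaties, written on the two components of a claim vector, by means of their joint limit law. He derives this law when the $g_j$ are linear and the claim distribution is in a bivariate max-domain of attraction; his result also covers certain dependent claims. Univariate limit laws for the classical treaties are given in Example 8.7.7 of Embrechts et al.\ (1997) and in Ladoucette and Teugels (2006). In these results the max-domain of attraction is a hypothesis.

The asymptotic model for maxima has a stronger justification: no other limit laws are possible, and it is known exactly when they occur (Gnedenko (1943), de Haan and Resnick (1977); see Smirnov (1949) for a single upper order statistic). We prove the corresponding theorem for the treaties \eqref{eq:S} with arbitrary non-decreasing $g_j$, in any number of lines. The only further assumption concerns $\LZ(s):=\E{e^{-sZ}}$, namely that for some $\kappa\in(0,\infty]$
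\begin{equation}\label{eq:Z}
\lim_{s\to\infty}\LZ(cs)/\LZ(s)=c^{-\kappa},\qquad c>1,
\end{equation}
where $c^{-\infty}:=0$. This holds if $Z$ is bounded away from $0$, in particular for deterministic and Poisson claim numbers. It also holds for gamma, inverse Gaussian and lognormal $Z$.

The closest earlier converse theorems concern ratios of extreme order statistics or of ordered Poisson points, see Smid and Stam (1975), Kevei and Mason (2014) and Ipsen et al.\ (2019). From this line of work we take the idea of inverting a transform in the sample size. A ratio needs no normalisation, however, and involves only one unknown function. Sums of a growing number of extremes are treated by Cs\"org\H{o} et al.\ (1991). Our comparison of different sample sizes along subsequences goes back to the proof of the extremal types theorem; the recent preprint arXiv:2612.33684 uses such a comparison for sums of record values.

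Two difficulties are specific to our problem. First, a single limit law has to control $p$ unknown monotone functions as well as the normalisation. The associated stability equation has nonlinear solutions (Example 1), so solving it does not suffice. Second, the joint law of several treaties mixes contributions of different claims, and the extremal dependence has to be recovered from it.

Section 2 treats one treaty and Section 3 treats several, with a complement on ECOMOR treaties. All proofs are in Section 4.

\section{Limiting distribution of a single treaty}
Put $Q(u):=\inf\{x:F(x)\ge 1-u\}$, $0<u<1$, and
$$\bar g:=g_1+\cdots+g_p,\qquad f_j:=g_j\circ Q,\qquad f:=\bar g\circ Q .$$
For $u>0$ let $h_\gamma(u):=(u^{-\gamma}-1)/\gamma$, with $h_0(u):=-\ln u$. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process on $(0,\infty)$, independent of $Z$.

\begin{theo}\label{th:1}
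Let $g_1,\ldots,g_p:\R\to\R$ be non-decreasing, and assume \eqref{eq:N} and \eqref{eq:Z}. There are $a(t)>0$, $b(t)\in\R$ and a non-degenerate random variable $W$ with
\begin{equation}\label{eq:conv}
\frac{S(t)-b(t)}{a(t)}\todis W,\qquad t\to\infty,
\end{equation}
if and only if there are $\gamma\in\R$, constants $k_j\ge0$ with $k_1+\cdots+k_p=1$, and a positive function $a^*$ such that
\begin{equation}\label{eq:cond}
\lim_{t\to\infty}\frac{f_j(u/t)-f_j(1/t)}{a^*(t)}=k_jh_\gamma(u),\qquad u>0,\quad 1\le j\le p.
\end{equation}
In that case \eqref{eq:conv} holds with $a=a^*$, $b(t)=f(1/t)$ and $W=\sum_{j=1}^pk_jh_\gamma(\Gamma_j/Z)$.
\end{theo}

\noindent{\bf Remarks:} (i) The sum of \eqref{eq:cond} over $j$ is the usual quantile condition for $\bar g(X_1)$ to be in the max-domain of attraction with index $\gamma$. The rest of \eqref{eq:cond} says that rank $j$ carries an asymptotically constant share $k_j$ of the increments of $\bar g$. If the shares oscillate, no normalisation gives a non-degenerate limit.

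(ii) Condition \eqref{eq:Z} is used only in Step 2 of the proof of necessity. It can be omitted if $a(\lambda t)/a(t)$ and $(b(\lambda t)-b(t))/a(t)$ are known to converge for every $\lambda>0$. The same applies to Theorem \ref{th:2} below.

\medskip
\noindent{\bf Example 1.} (A nonlinear treaty with the exact law of a linear one.)
For $\gamma=0$, Example 3 of Hashorva (2007) represents $\sum_jk_jh_0(\Gamma_j)$ through iid exponential variables with coefficients $(k_1+\cdots+k_l)/l$. Permuting these coefficients does not change the law. Thus the weights $(\frac14,\frac34,0)$ and $(\frac12,0,\frac12)$ give the same limit. These two linear treaties are joined by a nonlinear one. Let $w$ solve
$$w'=(w-\tfrac12)(w-1)/w,\qquad w(0)=\tfrac34,$$
so that $w$ decreases from $1$ to $\frac12$ on $\R$. Define increasing functions by $g_j(0)=0$ and
$$g_1'=\frac1{4w},\qquad g_2'=w-\frac1{4w},\qquad g_3'=1-w.$$
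For unit exponential claims and every $n\ge3$ we have
\begin{equation}\label{eq:sol}
g_1(X_{n:n})+g_2(X_{n-1:n})+g_3(X_{n-2:n})\eqd\tfrac12(X_{n:n}+X_{n-2:n}).
\end{equation}
This is verified in Section 4. The proof of Theorem \ref{th:1} has to exclude that such transitions between weights recur indefinitely.

\section{Joint asymptotic distribution of several treaties}
Now let the claims be iid vectors $(X_{n1},\ldots,X_{nd})$ with distribution function $F$. Let $S_i(t)$ be the treaty \eqref{eq:S} written on the $i$th components, with functions $g_{1i},\ldots,g_{pi}$. Since some of these may vanish, a common $p$ is no restriction. The objects of Section 2 receive the additional index $i$.

Let $\mathcal M$ be the set of measures $\mu$ on $(0,\infty]^d\setminus\{(\infty,\ldots,\infty)\}$ with $\mu\{u:u_i\le x\}=x$ for all $i$ and $0<x<\infty$. Such a measure is determined by
$$\ell_\mu(x):=\mu\{u:u_i\le x_i\text{ for some }i\},\qquad x\in(0,\infty)^d.$$
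Let $\Gamma_{1i}<\Gamma_{2i}<\cdots$ be the finite $i$th coordinates of a Poisson process with intensity $\mu$, independent of $Z$. Call $\mu$ homogeneous if $\mu(cA)=c\mu(A)$ for $c>0$. Up to affine changes of the margins, the max-stable laws $H$ with non-degenerate margins are the laws of $(h_{\gamma_i}(\Gamma_{1i}))_{i\le d}$ with homogeneous $\mu$; see Chapter 5 of Resnick (1987). We call $\mu$ the exponent measure of $H$.

\begin{theo}\label{th:2}
Let all $g_{ji}$ be non-decreasing, and assume \eqref{eq:N} and \eqref{eq:Z}. There are $a_i(t)>0$ and $b_i(t)\in\R$ such that
\begin{equation}\label{eq:joint}
\Bigl(\frac{S_i(t)-b_i(t)}{a_i(t)}\Bigr)_{i\le d}\quad\text{has a limit law with non-degenerate margins}
\end{equation}
if and only if every line satisfies \eqref{eq:cond} and the law of $(\bar g_i(X_{1i}))_{i\le d}$ is in the max-domain of attraction of some $H$. With the normalisation of Theorem \ref{th:1} the limit is then
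\begin{equation}\label{eq:lim}
\Bigl(\sum_{j=1}^pk_{ji}h_{\gamma_i}(\Gamma_{ji}/Z)\Bigr)_{i\le d},
\end{equation}
where $\mu$ is the exponent measure of $H$. Given the $\gamma_i$, the $k_{ji}$ and the law of $Z$, the law of \eqref{eq:lim} determines $\mu$. If $Z$ is constant and $C$ is the copula of \eqref{eq:lim}, then, whatever the $\gamma_i$ and $k_{ji}$,
\begin{equation}\label{eq:inv}
\ell_\mu(x)=-\lim_{\lambda\to\infty}\frac1\lambda\ln C(e^{-\lambda x_1},\ldots,e^{-\lambda x_d}),\qquad x\in(0,\infty)^d.
\end{equation}
\end{theo}

Since $h_\gamma(u/Z)=Z^\gamma h_\gamma(u)+h_\gamma(1/Z)$, for $d=2$ the vectors \eqref{eq:lim} are, up to affine changes, the limits in Proposition 3.1 of Hashorva (2007) for iid claims and non-negative weights. So in the setting of Theorem \ref{th:2} his list is complete, even for nonlinear treaties. For linear treaties we obtain at once:

\begin{cor}\label{cor:1}
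Assume \eqref{eq:N} and \eqref{eq:Z}, and let $g_{ji}(x)=k_{ji}x$ with $k_{ji}\ge0$ and $\sum_jk_{ji}>0$ for every $i$. Then \eqref{eq:joint} holds for some normalisation if and only if $F$ is in the max-domain of attraction of some $H$. If in addition $Z$ is constant, the limit has independent components if and only if $H$ is a product distribution.
\end{cor}

The ECOMOR treaty $\sum_{j<p}(X_{n-j+1:n}-X_{n-p+1:n})$ of Th\'epaut (1950) has a negative weight and is not covered so far. For heavy-tailed margins the signs do not matter.

\begin{prop}\label{pr:1}
Assume \eqref{eq:N}. Suppose that each marginal tail $1-F_i$ is regularly varying with index $-1/\gamma_i<0$, and let $g_{ji}(x)=k_{ji}x$ with real $k_{ji}$ and $k_{1i}\ne0$. Then \eqref{eq:joint} holds for some normalisation if and only if $F$ is in a max-domain of attraction.
\end{prop}

In general, monotonicity cannot be dropped from Theorem \ref{th:2}, even in one line.

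\medskip
\noindent{\bf Example 2.} (A joint limit law without a max-domain of attraction.)
Let $Y$ be unit exponential and put $r(y):=\frac12+\frac14\sin\ln(1+y)$. Given $Y$, let $X=Y$ with probability $r(Y)$ and $X=0$ otherwise. Then $\pk{X>x}\sim r(x)e^{-x}$. Both margins are in the Gumbel domain, with unit scale and centrings $b_1(t)=\ln t+\ln r(\ln t)$ and $b_2(t)=\ln t$. But $t\pk{X>b_1(t),Y>b_2(t)}\sim r(\ln t)$ has no limit, so the law of $(X,Y)$ is in no max-domain of attraction.

For $p\ge2$ let $S_1(t)=X_{N(t)-p+1:N(t)}$, and let $S_2(t)$ be the ECOMOR treaty on the $p$ largest $Y$-claims. Along a sequence on which $r(\ln t)\to r_0$, the large $X$-claims are in the limit an independent $r_0$-thinning of the large $Y$-claims. Hence
$$(S_1(t)-b_1(t),S_2(t))\todis\Bigl(-\ln(r_0\Gamma_J/Z),\ \sum_{j<p}\ln(\Gamma_p/\Gamma_j)\Bigr),$$
where $J\ge p$ is the index of the $p$th retained point. The ratios $\Gamma_j/\Gamma_p$, $j<p$, are independent of $(\Gamma_j)_{j\ge p}$, and $r_0\Gamma_J\eqd\Gamma_p$. So the limit has independent components whose laws do not depend on $r_0$, and \eqref{eq:joint} holds.

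\medskip
\noindent{\bf Remark:} We do not settle whether Proposition \ref{pr:1} extends to two ECOMOR treaties with light-tailed margins. Neither do we know whether \eqref{eq:Z} can be removed from the two theorems altogether.

\section{Proofs}
Write $X_{ni}=Q_i(U_{ni})$ with iid vectors $U_n$ having uniform margins, and let $U_{j:n,i}$ be the $j$th smallest of $U_{1i},\ldots,U_{ni}$. The measures $\mu_t:=t\pk{tU_1\in\cdot}$ have Lebesgue margins on $(0,t)$. They are therefore vaguely relatively compact on $[0,\infty]^d\setminus\{(\infty,\ldots,\infty)\}$, and their limit points as $t\to\infty$ lie in $\mathcal M$. Let $\Gamma^\lambda_{ji}$ be defined like $\Gamma_{ji}$, but with intensity $\lambda\mu$. If $\mu$ is homogeneous, in particular if $d=1$, we may take $\Gamma_{ji}^\lambda=\Gamma_{ji}/\lambda$.

\begin{lem}\label{lem:1}
Let $t_n\to\infty$ and $\mu_{t_n}\to\mu$. Let monotone functions $\varphi_{ji}^{(n)}$ on $(0,t_n)$ converge pointwise to finite functions $\varphi_{ji}$ on $(0,\infty)$. Then for every $\lambda>0$
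$$\Bigl(\sum_{j\le p}\varphi^{(n)}_{ji}(t_nU_{j:N(\lambda t_n),i})\Bigr)_{i\le d}\todis\Bigl(\sum_{j\le p}\varphi_{ji}(\Gamma^{\lambda Z}_{ji})\Bigr)_{i\le d}.$$
\end{lem}
\noindent{\bf Proof:} If $m_n/t_n\to z>0$, the points $t_nU_1,\ldots,t_nU_{m_n}$ converge to a Poisson process with intensity $z\mu$ (Resnick (1987), Proposition 3.21). So the $t_nU_{j:m_n,i}$ converge jointly to the $\Gamma^z_{ji}$, which have continuous distributions. By monotonicity, $\varphi^{(n)}_{ji}(u_n)\to\varphi_{ji}(u)$ whenever $u_n\to u$ and $\varphi_{ji}$ is continuous at $u$. The extended continuous mapping theorem gives the convergence for the sample sizes $m_n$. Since this holds for all such sequences, we may condition on $N(\lambda t_n)$ and use \eqref{eq:N}. \QED

\begin{lem}\label{lem:2}
Let $D$ be measurable with $|D(\lambda)|\le c\min(\lambda,1/\lambda)^\delta$ for some $c,\delta>0$. If $\E{D(\lambda Z)}=0$ for all $\lambda>0$, then $D=0$ almost everywhere.
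\end{lem}
\noindent{\bf Proof:} The Fourier transform of $s\mapsto D(e^s)$ is analytic in a strip around $\R$. Its product with the characteristic function of $\ln Z$ vanishes, and the latter has no zero near the origin. \QED

The next lemma uses standard facts on complex algebraic varieties (see Shafarevich (2013)): normalisation is a finite birational morphism, a normal variety is smooth outside a set of codimension at least two, and a finite morphism is an immersion at a generic point.

\begin{lem}\label{lem:3}
Let $V\subset V'$ be finite-dimensional complex vector spaces. Let $A,B:V\to V'$ be linear, $b\in V'$, and $\psi:V\to\C$ affine. Let $K\subset V$ be connected, with $\psi\neq0$ on $K$. Suppose that through every point of $K$ there passes a differentiable curve $y(s)$ in $K$ with
$$y'=\xi(y):=Ay+(By+b)/\psi(y).$$
If $A$ has no eigenvector in $V$, then $\psi$ is constant on $K$.
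\end{lem}
\noindent{\bf Proof:} Otherwise $\psi$ takes infinitely many values on $K$. Hence it is non-constant on some irreducible component $\mathcal Y$ of the Zariski closure of $K$. The points of $K$ that are smooth points of $\mathcal Y$ and lie on no other component are Zariski dense in $\mathcal Y$. At these points $\xi$ belongs to $V$ and is tangent to $\mathcal Y$. So $\xi$ is a rational vector field on $\mathcal Y$.

Let $\bar{\mathcal Y}$ be the normalisation of the closure of the graph of $1/\psi$ over $\mathcal Y$ in $\mathbb P(V\oplus\C)\times\mathbb P^1$. The morphism $1/\psi:\bar{\mathcal Y}\to\mathbb P^1$ is non-constant, hence onto. Choose an irreducible component $D$ of its zero set; it has codimension one. Since $\psi$ is affine and has a pole along $D$, some linear coordinate of $y$ has one too. Let $y_1$ be a coordinate with a pole of the highest order $e\geq1$.

Near a generic point of $D$, both $\bar{\mathcal Y}$ and $D$ are smooth, $\eta:=y/y_1$ is holomorphic, and a branch $\pi$ of $y_1^{-1/e}$ is a defining function of $D$. The map $D\to\mathbb P(V\oplus\C)$ is finite, because $D$ lies over a single point of $\mathbb P^1$. It is given by $[\eta:0]$, so $\eta|_D$ is an immersion near a generic point. Hence $(\eta,\pi)$ is an immersion of $\bar{\mathcal Y}$ there.

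The $V$-valued function $\zeta:=\xi/y_1=A\eta+(B\eta+b/y_1)/\psi$ is holomorphic there and equals $A\eta$ on $D$. The derivatives of $\eta$ and $\pi$ along $\xi$ are $\zeta-\zeta_1\eta$ and $-\zeta_1\pi/e$. Thus $\xi$ extends holomorphically across $D$ and is tangent to $D$. Along an integral curve in $D$ we have $\eta'=A\eta-\zeta_1\eta$ and $\eta_1=1$. The values of $\eta$ on this curve span a non-zero subspace of $V$ that $A$ maps into itself. This subspace contains an eigenvector, a contradiction. \QED

\noindent{\bf Proof of Theorem \ref{th:1}:} Sufficiency and the form of $W$ follow from Lemma \ref{lem:1}. Assume now \eqref{eq:conv}, and let $G$ be the distribution function of $W$. Steps 1--3 deal with $f$, and Steps 4--7 with the individual $f_j$.

\medskip
\noindent{\it Step 1: Limit points.} Put $\varphi_t(u):=(f(u/t)-b(t))/a(t)$. By monotonicity,
$$f(U_{p:N(t)})\le S(t)\le f(U_{1:N(t)}).$$
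For each $u>0$, the probabilities of $\{tU_{p:N(t)}\le u\}$ and $\{tU_{1:N(t)}\ge u\}$ have positive limits. So tightness in \eqref{eq:conv} shows that $\varphi_t(u)$ stays bounded as $t\to\infty$. Put
$$\varphi_{j,t}(u):=\frac{f_j(u/t)-f_j(1/t)}{a(t)}+\mathbf 1(j=p)\,\varphi_t(1).$$
These functions are non-increasing and their sum is $\varphi_t$, so they are bounded at each $u$ as well. By Helly's theorem, every sequence $t_n\to\infty$ has a subsequence along which they converge pointwise. We call the limit $(\varphi_1,\ldots,\varphi_p)$ a limit point, and put
$$\varphi:=\sum_j\varphi_j,\qquad S_\lambda:=\sum_j\varphi_j(\Gamma_j/\lambda).$$
By Lemma \ref{lem:1}, $(S(\lambda t_n)-b(t_n))/a(t_n)\todis S_{\lambda Z}$ along the subsequence. In particular $S_Z\eqd W$.

The vector $(\Gamma_j/\lambda)_{j\le p}$ has density $\lambda^pe^{-\lambda u_p}$ on $\{0<u_1<\cdots<u_p\}$. Hence the laws of the $S_{\lambda Z}$ are mutually absolutely continuous, and they are continuous in $\lambda$ in total variation. In particular they are non-degenerate. The convergence of types theorem gives
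\begin{equation}\label{eq:type}
S_{\lambda Z}\eqd\sigma_\lambda(W),\qquad\sigma_\lambda(x)=\alpha(\lambda)x+\beta(\lambda),
\end{equation}
where $\alpha(\lambda)=\lim a(\lambda t_n)/a(t_n)>0$ and $\beta(\lambda)=\lim(b(\lambda t_n)-b(t_n))/a(t_n)$. By the same theorem $\sigma_\lambda$ is continuous in $\lambda$.

The support of $S_{\lambda Z}$ has endpoints $x_*:=\varphi(\infty-)$ and $x^*:=\varphi(0+)$ for every $\lambda$. These are therefore the endpoints of $G$, and $\sigma_\lambda$ maps $I:=(x_*,x^*)$ onto itself. For $x\in I$ let $u(x):=\inf\{u:\varphi(u)\le x\}\in(0,\infty)$. Then
\begin{equation}\label{eq:sand}
\{\Gamma_1>\lambda u(x)\}\subset\{S_\lambda\le x\}\subset\{\Gamma_p\ge\lambda u(x)\}.
\end{equation}
If $\varphi(u)=x_*$ for some $u$, then $G(x_*)=\pk{S_{\lambda Z}=x_*}\ge\LZ(\lambda u)\to1$ as $\lambda\to0$, which is impossible. Hence $u(x)\to\infty$ as $x\downarrow x_*$.

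\medskip
\noindent{\it Step 2: The maps $\sigma_\lambda$ do not depend on the limit point, and $\sigma_{\lambda\lambda'}=\sigma_\lambda\sigma_{\lambda'}$.} Under the alternative assumption in Remark (ii) this is immediate. Under \eqref{eq:Z}, we first show that $\Theta:=\LZ^{-1}\circ G$ satisfies
\begin{equation}\label{eq:theta}
\lim_{x\downarrow x_*}\Theta(\sigma_\lambda^{-1}x)/\Theta(x)=\lambda.
\end{equation}
Let $\kappa=\infty$ and $0<\varepsilon<1/2$. By \eqref{eq:type} and \eqref{eq:sand}, for $x$ near $x_*$
$$\LZ(\lambda u(x))\le G(\sigma_\lambda^{-1}x)\le c_\varepsilon\LZ((1-\varepsilon)\lambda u(x))\le\LZ((1-2\varepsilon)\lambda u(x)).$$
Thus $\Theta(\sigma_\lambda^{-1}x)\sim\lambda u(x)$, which gives \eqref{eq:theta}.

Let $\kappa<\infty$. By Karamata's Tauberian theorem, $\pk{Z\le z}\sim\pk{Z<z}$ is regularly varying at $0$ with index $\kappa$. Since $S_\lambda$ is non-decreasing in $\lambda$, the variable $\tau_x:=\sup\{\lambda:S_\lambda\le x\}$, which is independent of $Z$, satisfies
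$$\pk{Z<\tau_x/\lambda}\le G(\sigma_\lambda^{-1}x)\le\pk{Z\le\tau_x/\lambda}.$$
For every $\delta>0$ we have $\pk{\tau_x>\delta}\le\pk{\Gamma_p\ge\delta u(x)}=o(\LZ(u(x)))=o(G(x))$. Conditioning on $\tau_x$, we get $G(\sigma_\lambda^{-1}x)/G(x)\to\lambda^{-\kappa}$. Since $\LZ^{-1}$ is regularly varying at $0$ with index $-1/\kappa$, \eqref{eq:theta} follows.

Order the increasing affine bijections of $I$ by writing $\sigma\prec\sigma'$ if $\sigma(x)<\sigma'(x)$ for all $x\in I$ near $x_*$. This order is total. The maps for which $\rho(\sigma):=\lim_{x\downarrow x_*}\Theta(\sigma^{-1}x)/\Theta(x)$ exists in $(0,\infty)$ form a group on which $\rho$ is multiplicative. Since $\Theta$ is non-increasing, $\rho(\sigma)<\rho(\sigma')$ implies $\sigma\prec\sigma'$.

We claim that if $I=\R$, then every $\sigma_\lambda$ is a translation. Otherwise some $\sigma=\sigma_{\lambda_0}^{\pm1}$ has $R:=\rho(\sigma)>1$ and slope $q\ne1$. Then $q<1$, because $\mathrm{id}\prec\sigma$. For $\lambda>R^n$ we have $\sigma^n\prec\sigma_\lambda$ and hence $\alpha(\lambda)\le q^n$. So $\alpha(\lambda)=O(\lambda^{-\delta})$ as $\lambda\to\infty$, for some $\delta>0$. Choose $M$ with $\pk{|W|\le M}>2/3$. Choose $c>1$ such that the laws of $(\Gamma_j)_{j\le p}$ and $(\Gamma_j/c)_{j\le p}$ differ by less than $1/3$ on every event. By \eqref{eq:type}, the intervals $\sigma_\lambda[-M,M]$ and $\sigma_{c\lambda}[-M,M]$ intersect for all $\lambda$. Consequently $\beta(c^n)$ converges and the $S_{c^nZ}$ are tight. But they increase to $x^*=\infty$, which proves the claim.

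So all $\sigma_\lambda$ lie in a group $\mathcal A$ that depends only on $G$: the translations if $I=\R$, and the increasing affine bijections of $I$ otherwise. On $\mathcal A$ the order $\prec$ is the pointwise order on $I$. If $\sigma\in\mathcal A$ and $\rho(\sigma)=1$, then $\sigma_{1/\lambda}\prec\sigma\prec\sigma_\lambda$ for all $\lambda>1$, and continuity gives $\sigma=\mathrm{id}$. Hence $\sigma_\lambda$ is the only element of $\mathcal A$ with $\rho=\lambda$. Both assertions follow.

\medskip
\noindent{\it Step 3: The sum $\varphi$.} Let $\tilde S_\lambda$ and $\tilde u$ belong to a second limit point, possibly the same one. Fix $c>0$ and $x\in I$, and put
$$D(\lambda):=\pk{S_{c\lambda}\le\sigma_cx}-\pk{\tilde S_\lambda\le x}.$$
This function is continuous. By \eqref{eq:sand} it is $O(\lambda)$ at $0$ and exponentially small at infinity. By \eqref{eq:type} and Step 2, $\E{D(\lambda Z)}=0$ for all $\lambda$. So $D=0$ by Lemma \ref{lem:2}. Taking $c=1$ we find that
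\begin{equation}\label{eq:same}
\text{for each $\lambda$, the law of $S_\lambda$ is the same for all limit points.}
\end{equation}
By \eqref{eq:sand}, $-\lambda^{-1}\ln\pk{S_\lambda\le x}\to u(x)$ as $\lambda\to\infty$. So $D=0$ also gives $u=\tilde u$ and $u(\sigma_cx)=u(x)/c$.

In particular there is an $x_0$ with $u(x_0)=1$, and then $u(\sigma_{1/v}x_0)=v$ for all $v>0$. Since $(\sigma_\lambda)$ is a continuous one-parameter group of affine maps, $\sigma_{1/v}x_0=x_0+c_0h_\gamma(v)$ for some $\gamma$ and $c_0$. Here $c_0>0$, because $u$ is non-increasing. Thus $\varphi=x_0+c_0h_\gamma$ for every limit point.

Replacing $a(t)$ by $c_0a(t)$ and $b(t)$ by $f(1/t)$, we may assume from now on that $\varphi_t(1)=0$ and $\varphi_t\to h_\gamma$. By monotonicity this convergence is locally uniform. Hence, locally uniformly in $\lambda>0$,
\begin{equation}\label{eq:a}
\frac{a(\lambda t)}{a(t)}=\frac{\varphi_t(2/\lambda)-\varphi_t(1/\lambda)}{\varphi_{\lambda t}(2)}\to\lambda^\gamma.
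\end{equation}

\medskip
\noindent{\it Step 4: A flow on the limit points.} The components of a limit point are non-increasing, vanish at $1$ and have sum $h_\gamma$. So they are locally Lipschitz, and
$$(\varphi_1+\cdots+\varphi_j)(e^{-s})=\int_0^sw_j(v)e^{\gamma v}\,dv,\qquad 0\le w_1\le\cdots\le w_p=1\ \text{ a.e.}$$
We identify the limit point with $\omega=(w_1,\ldots,w_p)$. The set $\Omega$ of limit points is compact in the metrisable topology of locally uniform convergence of the $\varphi_j$. Convergence to a limit point takes place in this topology, by monotonicity. It remains to prove that each $w_j$ equals a.e.\ a constant that does not depend on $\omega$. Indeed, \eqref{eq:cond} then holds with $k_j=w_j-w_{j-1}$, where $w_0:=0$.

Put $\omega_s:=(w_j(s+\cdot))_{j\le p}$ and $\Phi(s):=(\varphi_{j,e^s})_{j\le p}$, with the functions extended arbitrarily beyond their domains. We have
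$$\varphi_{j,\lambda t}(u)=\bigl(\varphi_{j,t}(u/\lambda)-\varphi_{j,t}(1/\lambda)\bigr)a(t)/a(\lambda t).$$
Together with \eqref{eq:a} this shows that
\begin{equation}\label{eq:pseudo}
s_n\to\infty,\quad\Phi(s_n)\to\omega,\quad v_n\to v\qquad\text{imply}\qquad\Phi(s_n+v_n)\to\omega_v.
\end{equation}
So $(\omega,s)\mapsto\omega_s$ is a continuous flow on $\Omega$. We need the following property, which is a form of the chain transitivity of limit sets (Bena\"{\i}m and Hirsch (1996)).

\medskip
(T) {\it Let $\Omega'\subset\Omega$ be closed and non-empty. If $\omega_s$ lies in the interior of $\Omega'$ relative to $\Omega$ for all $\omega\in\Omega'$ and $s>0$, then $\Omega'=\Omega$.}

\medskip
To prove it, note that $K:=\{\omega_s:\omega\in\Omega',\ 1\le s\le2\}$ is a compact subset of the interior of $\Omega'$. Choose $\varepsilon>0$ such that all points of $\Omega$ at distance at most $\varepsilon$ from $K$ belong to $\Omega'$. By \eqref{eq:pseudo} and a subsequence argument, for large $s$ the inequality $\mathrm{dist}(\Phi(s),K)<\varepsilon$ implies the same inequality at all times in $[s+1,s+2]$. Since $K$ consists of limit points, this inequality holds at arbitrarily late times. Hence it holds at all large times, and $\Omega\subset\Omega'$.

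A subset of $\Omega$ that is open and closed is invariant under the flow. So (T) also shows that $\Omega$ is connected.

\medskip
\noindent{\it Step 5: A triangular system.} Let $M_j(v)$ be the number of variables exceeding $v$ among $j$ iid unit exponential variables. For $0\le j\le p-1$ and $\theta>0$ put
$$T_j(\omega):=\int_0^\infty w_{M_j(v)}(v)e^{\gamma v}\,dv,\qquad L_j(\omega,\theta):=\E{e^{-\theta T_j(\omega)}}.$$
Then $L_0=1$. Both $L_j$ and $\theta\partial_\theta L_j$ are bounded and jointly continuous.

Given $\Gamma_p$, the variables $\ln(\Gamma_p/\Gamma_j)$, $j<p$, are the order statistics of $p-1$ iid unit exponential variables. Therefore, for bounded continuous $\chi$,
$$\E{\chi(S_\lambda)}=\int_0^\infty\frac{\lambda^pu^{p-1}e^{-\lambda u}}{(p-1)!}\,\E{\chi\bigl(h_\gamma(u)+u^{-\gamma}T_{p-1}(\omega_{-\ln u})\bigr)}\,du.$$
The inner expectation is continuous in $u$. By \eqref{eq:same} and the uniqueness of Laplace transforms it does not depend on $\omega$. Taking $u=1$ we obtain that
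\begin{equation}\label{eq:top}
L_{p-1}(\omega,\cdot)\text{ is the same for all }\omega\in\Omega.
\end{equation}
Conditioning on the smallest of the $j$ exponential variables gives
\begin{equation}\label{eq:int}
L_j(\omega,\theta)=\int_0^\infty j\exp\Bigl(-jv-\theta\int_0^vw_j(s)e^{\gamma s}\,ds\Bigr)L_{j-1}(\omega_v,\theta e^{\gamma v})\,dv.
\end{equation}
It follows that $l_j(s):=L_j(\omega_s,\theta e^{\gamma s})$ is locally Lipschitz, with $l_j'=(j+\theta e^{\gamma s}w_j)l_j-jl_{j-1}$ at the Lebesgue points of $w_j$. Hence $s\mapsto L_j(\omega_s,\theta)$ is Lipschitz. At each Lebesgue point $s$ of $w_j$, and for all $\theta>0$, it satisfies
\begin{equation}\label{eq:ode}
\partial_sL_j=(j-\gamma\theta\partial_\theta)L_j+\theta w_j(s)L_j-jL_{j-1}.
\end{equation}
Formulas \eqref{eq:int} and \eqref{eq:ode} hold for any bounded non-negative $w_1,\ldots,w_j$. Below we use repeatedly that a finite-dimensional space of functions is closed under pointwise limits, and that pointwise convergence is its usual topology.

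\medskip
\noindent{\it Step 6: The case $\gamma=0$.} Suppose that $m\ge1$ and that $L_m$ does not depend on $\omega$. We show that $w_m$ is constant and that $L_{m-1}$ does not depend on $\omega$. In view of \eqref{eq:top}, downward induction then completes this case.

Put $y_j:=L_j/L_m$ for $j\le m$. Then $y_m=1$, and along every orbit
\begin{equation}\label{eq:y}
\partial_sy_j=(j+\theta w_j(s))y_j-jy_{j-1}\quad\text{a.e.}
\end{equation}
By downward induction on $j$ and continuity, $y_j(\omega,\cdot)$ is a polynomial of degree at most $m-j$. Its coefficients are continuous on $\Omega$ and Lipschitz along orbits. So \eqref{eq:y} holds for all real $\theta$, including negative ones. The polynomial $P:=y_0=1/L_m$ is non-zero and does not depend on $\omega$. Moreover $y_{m-1}(\omega,\theta)=1+\theta c(\omega)$, where $c$ is continuous and $w_m(s)=mc(\omega_s)$ a.e.

Fix $\theta\in\R$ with $P(\theta)\ne0$. We claim that no $y_j(\cdot,\theta)$ has a zero on $\Omega$. This is true for $j=0$. If it is true for $j-1$, then $y_{j-1}(\cdot,\theta)$ has a constant sign $\epsilon$, since $\Omega$ is connected. By \eqref{eq:y} the function
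$$s\mapsto\epsilon\,y_j(\omega_s,\theta)\exp\Bigl(-\int_0^s(j+\theta w_j(v))\,dv\Bigr)$$
is strictly decreasing. So at positive times the flow maps $\Omega':=\{\epsilon y_j\le0\}$ into $\{\epsilon y_j<0\}$. By (T), either $\Omega'$ is empty or $\Omega'=\Omega$. In the second case $\epsilon y_j<0$ everywhere, because $\omega\mapsto\omega_1$ is onto. The claim follows.

Taking $j=m-1$, we see that every non-zero value of $c$ is of the form $-1/\theta$ with $P(\theta)=0$. So $c$ takes finitely many values. Being continuous on a connected set, it is constant, as required.

\medskip
\noindent{\it Step 7: The case $\gamma\ne0$.} Suppose that all $L_j(\omega,\cdot)$, $\omega\in\Omega$, lie in a finite-dimensional space $E$ of smooth functions. Then $\partial_sL_j\in E$. By \eqref{eq:ode} and continuity, all $L_{j-1}(\omega,\cdot)$ lie in $E+\theta E+\theta\partial_\theta E$. By \eqref{eq:top}, therefore, the functions $L_j(\omega,\cdot)$ span a finite-dimensional space for each $j$.

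We now argue by upward induction. Let $1\le j\le p-1$, and suppose that $w_1,\ldots,w_{j-1}$ are constants independent of $\omega$. Then $L:=L_{j-1}$ does not depend on $\omega$. We first show that at every Lebesgue point $s$ of $w_j$
\begin{equation}\label{eq:edge}
\lim_{\theta\to\infty}\frac{\theta L_j(\omega_s,\theta)}{jL(\theta)}=\frac1{w_j(s)}\in[1,\infty].
\end{equation}
By \eqref{eq:int} the quotient equals
$$\int_0^\infty\exp\Bigl(-\frac{jz}\theta-\theta\int_0^{z/\theta}w_j(s+v)e^{\gamma v}\,dv\Bigr)\frac{L(\theta e^{\gamma z/\theta})}{L(\theta)}\,dz.$$
Since $0$ is in the support of $T_{j-1}$, we have $(\ln L)'(\theta)\to0$. So the last ratio tends to $1$ for fixed $z$, and it is at most $\exp(o(1)\min(z,\theta))$ uniformly in $z$. The integrand thus tends to $e^{-w_j(s)z}$. If $w_j(s)=0$, then \eqref{eq:edge} follows from Fatou's lemma. If $w_j(s)>0$, the integrand is at most $\exp(-jz/\theta-c\min(z,\theta))$ for some $c>0$ and all large $\theta$. The range $z>\theta$ is then negligible, and dominated convergence applies to the rest.

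Let $L^0$ be the function $L_j$ computed from the constants $w_1,\ldots,w_{j-1}$ and $w_j=0$. Put $A:=j-\gamma\theta\partial_\theta$, so that $AL^0=jL$ by \eqref{eq:ode}. Let $V$ be the complex span of the functions $y(\omega):=L_j(\omega,\cdot)-L^0$. Along orbits,
\begin{equation}\label{eq:V}
\partial_sy=Ay+w_j(s)\,\theta\,(y+L^0)\quad\text{a.e.}
\end{equation}
The elements of $V$ are bounded on $(0,\infty)$ and tend to $0$ as $\theta\downarrow0$. Since $\gamma\ne0$, the eigenfunctions of $A$ are multiples of complex powers of $\theta$, and none of them has both properties. So $A$ has no eigenvector in $V$.

Let $E_+$ be the complex span of all $L_j(\omega_s,\cdot)$, where $\omega\in\Omega$ and $s$ is a Lebesgue point with $w_j(s)>0$. By \eqref{eq:edge}, $\Psi(q):=\lim_{\theta\to\infty}\theta q(\theta)/(jL(\theta))$ is a finite linear form on $E_+$. The proof of \eqref{eq:edge} also shows that $L^0\notin E_+$.

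The set $\Omega_0:=\{\omega:L_j(\omega,\cdot)\notin E_+\}$ is open. For $\omega\in\Omega_0$ we therefore have $w_j=0$ a.e.\ on an interval around $0$. By \eqref{eq:V}, the span of the $y(\omega_s)$ over this interval is invariant under $A$. It must be $\{0\}$, so $y(\omega)=0$. Hence $\Omega_0=\{\omega:y(\omega)=0\}$, which is also closed. If $\Omega_0=\Omega$, then $w_j=0$ throughout and the induction step is complete.

Otherwise $\Omega_0$ is empty. Extend $\Psi$ linearly to $E_++\C L^0$ and define the affine function $\psi(y):=\Psi(y+L^0)$ on $V$. By \eqref{eq:edge}, $w_j(s)=1/\psi(y(\omega_s))$ a.e. By continuity, $\psi\ge1$ on the connected set $K:=y(\Omega)$. Now \eqref{eq:V} reads
$$\partial_sy=Ay+(\theta y+\theta L^0)/\psi(y).$$
It holds for all $s$, because the right-hand side is continuous. Lemma \ref{lem:3}, with $V'=V+AV+\theta V+\C\theta L^0$, shows that $\psi$ is constant on $K$. So $w_j$ is a constant independent of $\omega$. This completes the induction and the proof. \QED

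\noindent{\bf Proof of \eqref{eq:sol}:} Take $\gamma=0$, $w_1=1/(4w)$ and $w_2=w$, and put $P(\theta):=(1+\theta/4)(1+\theta/2)$. The differential equation for $w$ gives
$$(1+\theta w_1)(1+\theta w/2)-\theta w'/2=P(\theta).$$
So $(1+\theta w(s)/2)/P(\theta)$ and $1/P(\theta)$ solve \eqref{eq:ode} for $j=1$ and $j=2$, respectively. Bounded solutions are unique, since a non-zero solution of the homogeneous equation grows at least like $e^{js}$. Hence $L_2(\omega_s,\cdot)=1/P$ for all $s$. The same is true for the constants $w_1=w_2=\frac12$, which correspond to the right-hand side of \eqref{eq:sol}. Given $X_{n-2:n}=s$, each side of \eqref{eq:sol} is distributed as $s+T_2(\omega_s)$ for its own $\omega$. \QED

\noindent{\bf Proof of Theorem \ref{th:2}:} By Theorem \ref{th:1} and the convergence of types theorem, we may assume in both directions that every line satisfies \eqref{eq:cond}, with $a_i=a_i^*$ and $b_i(t)=f_i(1/t)$. Then
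\begin{equation}\label{eq:reg}
a_i(\lambda t)/a_i(t)\to\lambda^{\gamma_i},\qquad(b_i(\lambda t)-b_i(t))/a_i(t)\to h_{\gamma_i}(1/\lambda).
\end{equation}
Let $\mu_{t_n}\to\mu$. Apply Lemma \ref{lem:1} with $p=1$ and deterministic sample sizes. It shows that the normalised componentwise maxima of $\lfloor t_n\rfloor$ copies of $(\bar g_i(X_{1i}))_i$ converge to $(h_{\gamma_i}(\Gamma_{1i}))_i$. The distribution function of this limit at $h(x):=(h_{\gamma_i}(x_i))_i$ is $e^{-\ell_\mu(x)}$. Therefore $(\bar g_i(X_{1i}))_i$ is in a max-domain of attraction if and only if $\mu_t$ has a single limit point $\mu$. In that case $\mu$ is homogeneous and is the exponent measure of $H$. Sufficiency and \eqref{eq:lim} now follow from Lemma \ref{lem:1}.

For necessity, define $S^\mu_\lambda:=(\sum_jk_{ji}h_{\gamma_i}(\Gamma^\lambda_{ji}))_{i\le d}$ for every $\mu\in\mathcal M$, homogeneous or not. Suppose that the limit in \eqref{eq:joint} is $(W_i)_i$. Lemma \ref{lem:1} and \eqref{eq:reg} give, for every limit point $\mu$ of $\mu_t$,
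\begin{equation}\label{eq:mix}
S^\mu_{\lambda Z}\eqd\bigl(\lambda^{\gamma_i}W_i+h_{\gamma_i}(1/\lambda)\bigr)_{i\le d},\qquad\lambda>0.
\end{equation}
Fix $x\in(0,\infty)^d$. If no Poisson point falls in $\{u:u_i<x_i\text{ for some }i\}$, then $S^\mu_\lambda\le h(x)$ componentwise. Conversely, $S^\mu_\lambda\le h(x)$ forces $\Gamma^\lambda_{pi}\ge x_i$ for all $i$, so that at most $d(p-1)$ points fall in this set. Hence
\begin{equation}\label{eq:ld}
e^{-\lambda\ell_\mu(x)}\le\pk{S^\mu_\lambda\le h(x)}\le e^{-\lambda\ell_\mu(x)}\sum_{m=0}^{d(p-1)}\frac{(\lambda\ell_\mu(x))^m}{m!}.
\end{equation}
For two limit points $\mu$ and $\nu$ put $D(\lambda):=\pk{S^\mu_\lambda\le h(x)}-\pk{S^\nu_\lambda\le h(x)}$. By \eqref{eq:mix} and \eqref{eq:ld}, Lemma \ref{lem:2} applies, so $D=0$ a.e. Taking logarithms in \eqref{eq:ld} and letting $\lambda\to\infty$, we obtain $\ell_\mu(x)=\ell_\nu(x)$. Thus $\mu=\nu$, which proves necessity.

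If two homogeneous measures give the same law in \eqref{eq:lim}, both satisfy \eqref{eq:mix} with the same $(W_i)_i$. The preceding argument shows that they coincide.

Finally, for constant $Z$, the copula $C$ is that of $S_1^\mu$, whose margins are continuous. By homogeneity and \eqref{eq:ld}, applied to the vector and to each component, we have as $\lambda\to\infty$
$$-\ln\pk{S^\mu_1\le h(\lambda x)}\sim\lambda\ell_\mu(x),\qquad-\ln\pk{(S^\mu_1)_i\le h_{\gamma_i}(\lambda x_i)}\sim\lambda x_i.$$
So for $0<\varepsilon<1$ and large $\lambda$, the value $C(e^{-\lambda x_1},\ldots,e^{-\lambda x_d})$ lies between the two probabilities $\pk{S_1^\mu\le h((1\pm\varepsilon)\lambda x)}$. This gives \eqref{eq:inv}. \QED

\noindent{\bf Proof of Proposition \ref{pr:1}:} Take $a_i(t)=Q_i(1/t)$ and $b_i(t)=0$, so that $Q_i(u/t)/a_i(t)\to u^{-\gamma_i}$. Put $S^\mu_\lambda:=(\sum_jk_{ji}(\Gamma_{ji}^\lambda)^{-\gamma_i})_{i\le d}$. Given $(\Gamma_j)_{j\ge2}$, the variable $\Gamma_1^{-\gamma_i}$ has a density bounded by $\Gamma_2^{\gamma_i}/\gamma_i$. Since $k_{1i}\neq0$, each component of $S_1^\mu$ has a bounded density. Lemma \ref{lem:1} now gives sufficiency. It also shows that the margins always have non-degenerate limits, so for necessity we may keep this normalisation.

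As in \eqref{eq:mix}, the law of $S^\mu_{\lambda Z}$ is then the same for all limit points $\mu$ of $\mu_t$. Let $\chi$ be continuous with compact support in $\R^d\setminus\{0\}$. The density bound gives $\E{\chi(S^\mu_\lambda)}=O(\lambda^{-\gamma_1})$ as $\lambda\to\infty$.

For large $M$ we have $\chi(S^\mu_\lambda)=0$ unless some Poisson point satisfies $\min_iu_i\le M$. As $\lambda\to0$, two such points occur with probability $O(\lambda^2)$, and the remaining points move to infinity in probability. Hence
$$\lambda^{-1}\E{\chi(S^\mu_\lambda)}\to\int\chi(k_{11}u_1^{-\gamma_1},\ldots,k_{1d}u_d^{-\gamma_d})\,\mu(du),\qquad\lambda\to0.$$
Apply Lemma \ref{lem:2} to $D(\lambda):=\E{\chi(S^\mu_\lambda)}-\E{\chi(S^\nu_\lambda)}$ for two limit points $\mu$ and $\nu$. It shows that the last integral is the same for both. The map $u\mapsto(k_{1i}u_i^{-\gamma_i})_i$ is injective, so $\mu=\nu$. As in the proof of Theorem \ref{th:2}, this means that $F$ is in a max-domain of attraction. \QED

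\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Ammeter, H. (1964). The rating of ``largest claim'' reinsurance covers. {\it Quarterly Letter from the Algemeene Reinsurance Companies}, Jubilee Number 2.
\item Bena\"{\i}m, M. and Hirsch, M.W. (1996). Asymptotic pseudotrajectories and chain recurrent flows, with applications. {\it J. Dynam. Differential Equations} 8, 141--176.
\item Cs\"org\H{o}, S., Haeusler, E. and Mason, D.M. (1991). The asymptotic distribution of extreme sums. {\it Ann. Probab.} 19, 783--811.
\item Embrechts, P., Kl\"uppelberg, C. and Mikosch, T. (1997). {\it Modelling Extremal Events for Insurance and Finance}. Springer.
\item Gnedenko, B. (1943). Sur la distribution limite du terme maximum d'une s\'erie al\'eatoire. {\it Ann. of Math.} 44, 423--453.
\item de Haan, L. and Resnick, S.I. (1977). Limit theory for multivariate sample extremes. {\it Z. Wahrsch. Verw. Gebiete} 40, 317--337.
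\item Hashorva, E. (2007). On the asymptotic distribution of certain bivariate reinsurance treaties. {\it Insurance Math. Econom.} 40, 200--208.
\item Ipsen, Y., Maller, R. and Resnick, S. (2019). Ratios of ordered points of point processes with regularly varying intensity measures. {\it Stochastic Process. Appl.} 129, 205--222.
\item Kevei, P. and Mason, D.M. (2014). The limit distribution of ratios of jumps and sums of jumps of subordinators. arXiv:1407.3142.
\item Ladoucette, S.A. and Teugels, J.L. (2006). Reinsurance of large claims. {\it J. Comput. Appl. Math.} 186, 163--190.
\item {\it Limit laws and domains of attraction for sums of record values} (2026). Preprint, arXiv:2612.33684.
\item Resnick, S.I. (1987). {\it Extreme Values, Regular Variation, and Point Processes}. Springer.
\item Shafarevich, I.R. (2013). {\it Basic Algebraic Geometry 1}, 3rd ed. Springer.
\item Smid, B. and Stam, A.J. (1975). Convergence in distribution of quotients of order statistics. {\it Stochastic Process. Appl.} 3, 287--292.
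\item Smirnov, N.V. (1949). Limit distributions for the terms of a variational series. {\it Trudy Mat. Inst. Steklov} 25.
\item Th\'epaut, A. (1950). Une nouvelle forme de r\'eassurance: le trait\'e d'exc\'edent du co\^ut moyen relatif (ECOMOR). {\it Bull. Trim. Inst. Actuaires Fran\c{c}ais} 49.
\end{list}}

\end{document}
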